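# Payoff Perturbation in Differentially Private Games: Short Proofs and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the Laplace linear-quadratic functional perturbation (LLQFP) mechanism of Chen and Shi. Their main privacy theorem claims $(p\epsilon,p\delta)$-differential privacy for linear-quadratic games, where $p$ is one plus the maximum degree. We show that this theorem is false as printed, on every network, and give a short proof of a corrected version. The printed hypotheses yield $(p\epsilon,\frac32p\delta)$-differential privacy, and no smaller constant works for all networks. The printed conclusion holds once the truncation bound is raised by at most $\lambda\ln2$, where $\lambda$ is the Laplace scale. The proof compares two adjacent output densities with a third one centered between them, and needs no case analysis or composition theorem. We also prove their three theorems on monotone games over undirected networks, with a better accuracy bound and without assuming interior equilibria.

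## I. Introduction

Players in a network game exchange messages when they compute or learn an equilibrium, and these messages can reveal their payoff functions. Differential privacy [1] limits what an observer can infer. Functional perturbation, developed for distributed optimization in [2], achieves it by randomizing the objectives once, before any message is sent.

**Problem of Interest.** Chen and Shi [3] carried this idea to games with the LLQFP mechanism. Their Theorems 1–3 concern concavity, uniqueness of the Nash equilibrium (NE), and its displacement. Their Theorem 4, which we regard as the main theorem, gives conditions on the noise for differential privacy. Its proof treats five cases in one dimension and then expands a product over coordinates. We look for direct proofs of these results.

In the literature, truncated Laplace noise is usually calibrated so that the likelihood ratio stays within the privacy budget wherever both densities are positive. Geng et al. [4] treat scalar queries in this way, and vectors then follow by composition [1]. Ghazi et al. [5, Appendix A] handle discrete noise vectors directly on the common support. The theorem of [3] allows a smaller scale, which Holohan et al. [6, Example 5] had shown to suffice for *untruncated* noise. With truncation as well, the printed statement fails, so it cannot be proved at its stated strength. We prove corrected versions that keep either its hypotheses or its conclusion.

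**Contributions.**

- We give a short, self-contained proof of one privacy bound that is valid for every Laplace scale (Theorem 2). The corrected forms of [3, Theorem 4] follow by substitution (Corollary 1).
- We exhibit an event that violates the printed guarantee, and show that our constant $3/2$ is the best one independent of the network (Theorem 3).
- We obtain [3, Theorems 1–3] together, in a stronger form, from a classical variational argument (Theorem 1).

**Organization.** Section II fixes the setting, and Section III recalls the algorithm. Section IV treats monotone games. Section V contains the privacy results and does not depend on Section IV. Section VI gives two examples, and Section VII concludes.

## II. Problem Formulation

### A. Network Games

The players $\mathrm V=\{1,\dots,n\}$ are the nodes of a fixed, public, simple undirected graph with edge set $\mathrm E$. Let $\mathrm N_i$ be the set of neighbors of $i$, and let
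$$p=1+\max_{i}|\mathrm N_i|.$$
Undirectedness is left implicit in [3]. Example 2 shows that the accuracy theorem there can fail without it. Our privacy proofs do not use it.

Player $i$ chooses $x_i$ from a nonempty compact interval $\mathcal A_i$. Her payoff is $f_i\in C^2(\mathcal A)$, where $\mathcal A=\prod_i\mathcal A_i$. We write $\phi=(\partial f_i/\partial x_i)_{i\in \mathrm V}$. The symbol $\|\cdot\|$ denotes the Euclidean norm or its operator norm, and $t_+=\max\{t,0\}$.

**Definition 1** (Nash equilibrium). A profile $\mathbf x^*\in\mathcal A$ is a NE if, for every $i$, the action $x_i^*$ maximizes $f_i(\cdot,\mathbf x^*_{-i})$ over $\mathcal A_i$.

### B. Problem Definition

**Definition 2** (Differential privacy [1]). A randomized mapping $\mathcal M$ is $(\epsilon,\delta)$-differentially private if
$$\mathbb P(\mathcal M(\mathbf f)\in S)\le e^\epsilon\,\mathbb P(\mathcal M(\mathbf f')\in S)+\delta$$
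for all adjacent inputs $\mathbf f,\mathbf f'$ and all measurable sets $S$.

Adjacency is specified in Section V. The goal is to release perturbed payoffs that are differentially private, remain concave, and have a NE close to the original one.

## III. The Algorithm

### A. LLQFP Algorithm

For $a,\lambda>0$, the truncated Laplace law $\mathscr L_{tr}(a,\lambda)$ has density $Be^{-|x|/\lambda}$ on $[-a,a]$, where $B^{-1}=2\lambda(1-e^{-a/\lambda})$. For $0\le r\le a$, each of the end intervals $[-a,-a+r]$ and $[a-r,a]$ has mass
$$T(r)=\frac{e^{r/\lambda}-1}{2(e^{a/\lambda}-1)}.\tag{1}$$
The function $T$ is increasing and convex, with $T(0)=0$ and $T(a)=\frac12$.

**Algorithm 1** (LLQFP [3]). Each player $i$ does the following.

1. Draw $\omega_{ij}$ for $j\in \mathrm N_i\cup\{i\}$, and $\beta_i$, from $\mathscr L_{tr}(a,\lambda)$. All draws of all players are independent.
2. Set $q_{ij}=\omega_{ij}$ for $j\in\mathrm N_i$, set $q_{ii}=\frac12\big(\omega_{ii}+a(|\mathrm N_i|+1)\big)$, and set $q_{ij}=0$ otherwise.
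3. Output $\hat f_i(\mathbf x)=f_i(\mathbf x)-x_i\sum_jq_{ij}x_j-\beta_ix_i$.

### B. Positivity Guarantee

Define $\mathbf M$ by $M_{ii}=2q_{ii}$ and $M_{ij}=q_{ij}$ for $j\ne i$. This is the matrix $\mathbf D^\top$ of [3], and the perturbed game has
$$\hat\phi(\mathbf x)=\phi(\mathbf x)-\mathbf M\mathbf x-\boldsymbol\beta.\tag{2}$$
Since $\mathbf M$ is in general not symmetric, we estimate its quadratic form edge by edge.

**Lemma 1.** *For every realization of the noise, $\mathbf z^\top\mathbf M\mathbf z\ge0$ for all $\mathbf z\in\mathbb R^n$, and $\|\mathbf M\|\le2ap$.*

*Proof.* We have $a|\mathrm N_i|\le M_{ii}\le a(|\mathrm N_i|+2)$, and $|M_{ij}|\le a$ for $j\in\mathrm N_i$. Hence
$$\mathbf z^\top\mathbf M\mathbf z\ge a\sum_{\{i,j\}\in\mathrm E}\big(|z_i|-|z_j|\big)^2\ge0.$$
Every absolute row sum and column sum is at most $2ap$. The norm $\|\mathbf M\|$ is at most the geometric mean of the largest absolute row sum and the largest absolute column sum. $\square$

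## IV. Monotone Games

**Assumption 1.** There is $l_m>0$ such that, for all $\mathbf x,\mathbf x'\in\mathcal A$,
$$(\phi(\mathbf x)-\phi(\mathbf x'))^\top(\mathbf x-\mathbf x')\le-l_m\|\mathbf x-\mathbf x'\|^2.\tag{3}$$

The method of this section is classical. See [8] for uniqueness, [9] for existence, and [10], [11] for sensitivity.

**Theorem 1.** *Under Assumption 1, the following hold for every realization of the noise. Each $\hat f_i$ is strictly concave in $x_i$. The original and perturbed games have unique equilibria $\mathbf x^*$ and $\hat{\mathbf x}^*$, and*
$$\|\mathbf x^*-\hat{\mathbf x}^*\|\le\frac{\|\boldsymbol\beta+\mathbf M\mathbf x^*\|}{l_m}\le\frac{a\big(\sqrt n+2p\|\mathbf x^*\|\big)}{l_m}.\tag{4}$$

*Proof.* By (2) and Lemma 1, $\hat\phi$ also satisfies (3). Varying only $x_i$ in (3) shows that $f_i$ and $\hat f_i$ are strictly concave in $x_i$. So $\mathbf x\in\mathcal A$ is a NE of the original game exactly when
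$$\phi(\mathbf x)^\top(\mathbf y-\mathbf x)\le0\quad\text{for all }\mathbf y\in\mathcal A,\tag{5}$$
and likewise for the perturbed game. Condition (5) says that $\mathbf x$ is the projection of $\mathbf x+\phi(\mathbf x)$ onto $\mathcal A$. Brouwer's fixed point theorem therefore gives a NE of each game.

Take any such pair and put $\mathbf z=\hat{\mathbf x}^*-\mathbf x^*$. By (5), $\mathbf z^\top\phi(\mathbf x^*)\le0\le\mathbf z^\top\hat\phi(\hat{\mathbf x}^*)$. Thus
$$l_m\|\mathbf z\|^2\le\mathbf z^\top\big(\hat\phi(\mathbf x^*)-\hat\phi(\hat{\mathbf x}^*)\big)\le\mathbf z^\top\big(\hat\phi(\mathbf x^*)-\phi(\mathbf x^*)\big).$$
Now (2), the Cauchy–Schwarz inequality and Lemma 1 give (4). For two equilibria of one and the same game, this chain ends in $0$, which proves uniqueness. $\square$

**Remark 1.** The bound in [3, Theorem 3] assumes that both equilibria are interior. In place of $2p$ it has
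$$c=\Big(\sum_i\big(4|\mathrm N_i|^2+5|\mathrm N_i|+4\big)\Big)^{1/2}.$$
Counting only a node of maximum degree $d=p-1$ and its $d$ neighbors gives $c^2\ge(4d^2+5d+4)+4d\ge4p^2$. Hence Theorem 1 contains [3, Theorems 1–3].

## V. Linear-quadratic Games

**Assumption 2.** The payoffs are linear-quadratic (LQ):
$$f_i(\mathbf x)=-\tfrac12x_i^2+b_ix_i+\sum_{j}g_{ij}x_ix_j,$$
where $b_i\ge0$, and $g_{ij}=0$ unless $j\in\mathrm N_i$. In particular, $g_{ii}=0$.

**Definition 3** ($\mu$-adjacency [3]). Two LQ games on the given graph are $\mu$-adjacent if their coefficients agree except for those of one player, each of which changes by at most $\mu$ in absolute value.

The absolute values are missing from the definition displayed in [3], but are used in the proof there.

Stack the $g_{ij}$ with $j\in\mathrm N_i\cup\{i\}$ into $\mathbf g$, and the corresponding $q_{ij}$ into $\mathbf q$. The released vector is
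$$\widehat{\mathcal M}(\mathbf g,\mathbf b)=(\mathbf g-\mathbf q,\ \mathbf b-\boldsymbol\beta)\in\mathbb R^l,\qquad l=2n+\sum_i|\mathrm N_i|.$$
The perturbed payoffs are a function of this vector, so they inherit its privacy guarantees. For $\epsilon,\mu>0$ and $0<\delta<1$, [3, Theorem 4] claims that $\widehat{\mathcal M}$ is $(p\epsilon,p\delta)$-differentially private whenever
$$\lambda\ge\frac{\mu}{\epsilon-\ln(1-\delta)},\tag{6a}$$
$$a\ge\max\Big\{\mu,\ \lambda\ln\Big(1+\frac{e^{\mu/\lambda}-1}{2\delta}\Big)\Big\}.\tag{6b}$$

### A. Differentially Private LQ Games

Put $\mathbf v=(\mathbf g,\mathbf b)$, and stack the draws $\omega_{ij},\beta_i$ into $\boldsymbol\omega$ in the same order. The released vector is the image of $\mathbf v-\boldsymbol\omega$ under a fixed bijection, which replaces each $(i,i)$ coordinate $y$ by $\frac12\big(y-a(|\mathrm N_i|+1)\big)$. We may therefore work with the law $P_{\mathbf v}$ of $\mathbf v-\boldsymbol\omega$. For any $\mathbf v\in\mathbb R^l$, this law has density
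$$h_{\mathbf v}(\mathbf y)=B^le^{-\|\mathbf y-\mathbf v\|_1/\lambda}\quad\text{on the cube }C_{\mathbf v}=\mathbf v+[-a,a]^l.$$

**Theorem 2.** *Let $\epsilon,\lambda>0$ and $a\ge\mu>0$. Put*
$$\kappa=e^{-(\mu/\lambda-\epsilon)_+/2},\qquad\rho=\kappa\,\big(1-T(\mu)\big).$$
*Then $\widehat{\mathcal M}$ is $(p\epsilon,\,1-\rho^p)$-differentially private under $\mu$-adjacency.*

*Proof.* Let $\mathbf v$ and $\mathbf v'=\mathbf v+\mathbf s$ be adjacent. Then $\mathbf s$ has at most $p$ nonzero entries, each at most $\mu$ in absolute value. Define
$$\alpha=\tfrac12(1-\lambda\epsilon/\mu)_+,\qquad\mathbf w=\mathbf v+\alpha\mathbf s,\qquad K=C_{\mathbf v}\cap C_{\mathbf v'}.$$
With this choice, $\kappa=e^{-\alpha\mu/\lambda}\le e^{\epsilon-(1-\alpha)\mu/\lambda}$.

The $k$th side of the box $K$ is the $k$th side of $C_{\mathbf w}$ with end intervals of lengths $\alpha|s_k|$ and $(1-\alpha)|s_k|$ removed. By convexity, $T(\alpha r)+T((1-\alpha)r)\le T(r)$. Therefore
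$$P_{\mathbf w}(K)\ge\prod_k\big(1-T(|s_k|)\big)\ge\big(1-T(\mu)\big)^p.$$

Since $\|\mathbf w-\mathbf v\|_1\le\alpha p\mu$ and $\|\mathbf w-\mathbf v'\|_1\le(1-\alpha)p\mu$, the triangle inequality gives
$$h_{\mathbf v}\ge\kappa^ph_{\mathbf w}\qquad\text{and}\qquad e^{p\epsilon}h_{\mathbf v'}\ge\kappa^ph_{\mathbf w}\qquad\text{on }K.$$
For a measurable set $S$, integrate the first inequality over $K\setminus S$ and the second over $K\cap S$. Adding the results yields
$$1-P_{\mathbf v}(S)+e^{p\epsilon}P_{\mathbf v'}(S)\ge\kappa^pP_{\mathbf w}(K)\ge\rho^p.\qquad\square$$

**Corollary 1.** *Let $\epsilon,\mu>0$ and $0<\delta<1$. Under $\mu$-adjacency, $\widehat{\mathcal M}$ is:*

*(i) $(p\epsilon,\frac32p\delta)$-differentially private if (6a) and (6b) hold;*

*(ii) $(p\epsilon,p\delta)$-differentially private if (6a) holds, and (6b) holds with $\delta$ in place of $2\delta$;*

*(iii) $(p\epsilon,p\delta)$-differentially private if $\lambda\ge\mu/\epsilon$ and (6b) holds.*

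*Proof.* Condition (6a) says that $\kappa\ge\sqrt{1-\delta}$. Condition (6b) says that $a\ge\mu$ and $T(\mu)\le\delta$. So $\rho\ge(1-\delta)^{3/2}$ in (i). In (ii), $\rho\ge\sqrt{1-\delta}\,(1-\delta/2)\ge1-\delta$. In (iii), $\kappa=1$ and $\rho\ge1-\delta$. Finally, $1-(1-\delta)^r\le r\delta$ for $r\ge1$. $\square$

The change in (ii) raises the threshold for $a$ by at most $\lambda\ln2$, because $1+2t\le2(1+t)$.

**Remark 2.** Theorem 2 is related to earlier work as follows.

- For $\lambda\ge\mu/\epsilon$ we have $\mathbf w=\mathbf v$, and the proof becomes the common-support argument, as in [5]. Part (iii) is not new, since it also follows from [4] and composition. Our addition is the intermediate center $\mathbf w$, which lets the same short argument cover every $\lambda$.
- The number $1-\kappa$ is the exact privacy profile of the untruncated scalar Laplace mechanism, computed by Balle et al. [7, Theorem 3].
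- Bounding two measures below by a common one is the standard idea behind maximal couplings, which are also used in [7].

None of these results is invoked in the proof.

### B. Necessity of the Correction

We next show that (6a) and (6b) do not imply the printed conclusion.

**Theorem 3.** *Fix any graph, any $\epsilon,\mu>0$ and any $0<\delta<\frac12$. Choose $\lambda$ and $a$ with equality in (6a) and (6b). If $\widehat{\mathcal M}$ is $(p\epsilon,\delta')$-differentially private under $\mu$-adjacency, then*
$$\delta'\ge\big(1-(1-\delta)^p\big)\Big(1+\big(\tfrac12-\delta\big)^p\Big).\tag{7}$$
*In particular, [3, Theorem 4] fails for all sufficiently small $\delta$. Moreover, no constant smaller than $\frac32$ makes Corollary 1(i) true for all graphs.*

*Proof.* Since $\delta<\frac12$, the second term attains the maximum in (6b). Thus $T(\mu)=\delta$, and (6a) gives $e^{\epsilon-\mu/\lambda}=1-\delta$.

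Take any LQ game $\mathbf v$ and a player $i$ of maximum degree. Let $I$ index her $p$ coefficients $b_i$ and $g_{ij}$, $j\in\mathrm N_i$. Obtain $\mathbf v'$ by adding $\mu$ to each of them. Consider the disjoint events
$$S_1=\{\mathbf y:\ y_k-v_k<\mu-a\ \text{ for some }k\in I\},$$
$$S_2=\{\mathbf y:\ \mu-a\le y_k-v_k\le0\ \text{ for all }k\in I\}.$$
By independence and (1),
$$P_{\mathbf v}(S_1)=1-(1-\delta)^p,\qquad P_{\mathbf v'}(S_1)=0,\qquad P_{\mathbf v}(S_2)=\big(\tfrac12-\delta\big)^p.$$
On $S_2$ we have $h_{\mathbf v'}=e^{-p\mu/\lambda}h_{\mathbf v}$, so $e^{p\epsilon}P_{\mathbf v'}(S_2)=(1-\delta)^pP_{\mathbf v}(S_2)$. For $S=S_1\cup S_2$, the difference $P_{\mathbf v}(S)-e^{p\epsilon}P_{\mathbf v'}(S)$ therefore equals the right side of (7).

The ratio of that right side to $p\delta$ tends to $1+2^{-p}$ as $\delta\to0$. This limit always exceeds $1$, and it equals $\frac32$ for the edgeless graph. $\square$

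**Remark 3.** The error enters in [3, Lemma 2]. Its proof splits the line into five intervals and checks the privacy inequality only for sets contained in one of them. Two of the intervals each use the allowance $\delta$, so a set meeting both can exceed it. The case $p=1$ of the computation above refutes that lemma for every $0<\delta<\frac12$. For a fixed $p\ge2$, the best constant in Corollary 1(i) lies between $1+2^{-p}$ and $\frac32$, and we do not determine it.

## VI. Numerical Examples

**Example 1** (Cost of the correction). Take the ten-player ring lattice of [3], where every degree is $4$ and $p=5$. Let $\mu=0.01$, $\epsilon=\ln2$ and $\delta=10^{-3}$, so that the target is $p\delta=0.005$. The table lists the threshold values of $\lambda$ and $a$, rounded.

| Conditions | $\lambda$ | $a$ | Least valid $\delta'$ at level $p\epsilon$ |
|---|---|---|---|
| (6a) and (6b) | 0.014406 | 0.08959 | between 0.00514 and 0.00748 |
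| Corollary 1(ii) | 0.014406 | 0.09956 | at most 0.005 |
| Corollary 1(iii) | 0.014427 | 0.08969 | at most 0.005 |

The printed conditions miss the target. Option (iii) meets it while raising $a$, and hence the worst-case bound in (4), by about $0.1\%$. On this network, Theorem 1 also lowers the constant $c=\sqrt{880}\approx29.7$ of [3] to $2p=10$.

**Example 2** (Directed networks). Let $\mathrm N_1=\{2\}$, $\mathrm N_2=\{3\}$, $\mathrm N_3=\{1,2\}$ and $\mathcal A=[-100,100]^3$. Take the LQ game with $\mathbf b=\mathbf 0$, $g_{23}=-g_{32}=10$, and all other $g_{ij}=0$. The matrix $\mathbf G=(g_{ij})$ is skew-symmetric, so $l_m=1$ and $\mathbf x^*=\mathbf 0$.

With $a=20$ and every $\omega_{ij}=-20$, we have $\hat\phi(\mathbf x)=-\mathbf H\mathbf x-\boldsymbol\beta$, where
$$\mathbf H=\mathbf I-\mathbf G+\mathbf M=\begin{bmatrix}21&-20&0\\0&21&-30\\-20&-10&41\end{bmatrix}.$$
For $\boldsymbol\beta=(12,0,-1)^\top$, the interior point $(28,30,21)^\top$ is a zero of $\hat\phi$, and hence a perturbed NE. Its norm exceeds $46$, whereas the bound of [3, Theorem 3] is $20\sqrt3<35$. Since $\det\mathbf H=-219\ne0$, the violation persists for nearby noise values and so has positive probability. The accuracy theorem therefore does not extend to arbitrary directed graphs.

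## VII. Conclusion

We gave short proofs for the LLQFP mechanism of Chen and Shi. Their theorems on monotone games hold on undirected networks, with a smaller constant and with boundary equilibria allowed. Their privacy theorem is false as printed. A comparison with one intermediate density proves it with $\frac32p\delta$ in place of $p\delta$, or with the original privacy budget after a small increase in the noise.
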